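# SUPERFLUOUS FREE KNOTS CAN DOUBLE THE VARIANCE OF THE SPLINE ESTIMATOR FOR PARTIALLY LINEAR SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study least squares in a partially linear single-index model whose link is a spline of degree $p$ with at least one unknown knot. The coefficients are unrestricted, and the fitted knots may come within $n^{-\gamma}$ of each other, where $\gamma<1$. The predictors are bounded, those in the index have a positive Lipschitz density on a convex body, and the errors have an exponential moment. When $\gamma>1/2$ and $p+1$ superfluous knots are fitted, the estimator remains root-n consistent. However, the fitted index acquires a second, asymptotically independent normal error, as though it had been drawn from a posterior distribution. If the predictors have linear regressions on the index, its limiting covariance is exactly twice the classical one. When the number of knots is selected with a penalty of $\tau\log n$ per knot, $\tau\ge1$, we find the threshold in $\tau$ that separates this behavior from the classical one. For $\gamma$ near one, BIC lies below the threshold exactly when the index contains at least $2p+2$ predictors.

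*Key words and phrases:* BIC, efficiency, extreme values, free knots, noncompact parameter space.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(\mathbf x,\mathbf z,y)$, with

$$y=\eta_0(\alpha_0^{\mathsf T}\mathbf x)+\beta_0^{\mathsf T}\mathbf z+\epsilon. \tag{1}$$

Here

(i) $\mathbf x\in\mathbf R^d$, $d\ge2$, and $\mathbf z\in\mathbf R^{d_z}$ are predictors;

(ii) the unit vector $\alpha_0$, the vector $\beta_0$ and the link $\eta_0$ are unknown;

(iii) $\epsilon$ is independent of the predictors and has mean zero and variance $\sigma^2>0$.

Yu and Ruppert (2002) took $\eta_0$ to be a spline with known knots and proved root-n consistency and asymptotic normality on a compact parameter space. Yu and Ruppert (2004) removed the bounds on the linear coefficients. Their argument keeps the nonlinear parameters in a compact set on which the limiting Gram matrix of the basis is positive definite. A related nondegeneracy condition appears in the consistency theorem of Fasano and Maronna (2012) for separable models. For smooth links, Wang and Yang (2009) obtained normal limits with a growing grid of knots, and Kuchibhotla and Patra (2020) obtained efficiency with smoothing splines.

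If the link is a spline, its knots are usually unknown, and so is their number. Once the knots are estimated, the Gram condition fails, because free knots can coalesce (Jupp (1978)). This kind of degeneracy is known to affect the quality of the fit. It produces likelihood ratios of order $\log n$ in neural networks (Fukumizu (2003)). It also puts a factor $\log n$ in the minimax risk of univariate splines with $p+2$ or more free knots (Shen, Han and Han (2022)). Those results do not say what happens to the parameters of interest. Are $\hat\alpha$ and $\hat\beta$ still root-n consistent, and is their limit law the usual one?

We show, in the setting of Section 2, that the rate survives but the law need not. The reason is as follows. A cluster of $p+2$ knots supports a narrow B-spline, which fits noise. If it is narrower than $n^{-1/2}$, a change in $\alpha$ of smaller order than $n^{-1/2}$ exposes it to fresh observations. The usual quadratic criterion for $\alpha$ is thus perturbed by many nearly independent extreme values. Maximizing a function perturbed by Gumbel noise produces a draw from a Gibbs distribution (Yellott (1977), Maddison, Tarlow and Minka (2014)). Here that distribution turns out to be exactly the normal approximation to a posterior for $\alpha$, whatever the shape of the error law.

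Undersmoothing is known to inflate variances in other semiparametric problems, by an amount that depends on the bandwidth (Cattaneo, Crump and Jansson (2014)). In the present problem the number of parameters is bounded, and the limit is the same over an open range of tuning constants. We know of no earlier result of this kind.

Section 2 defines the estimators and states the results. Section 3 proves them.

## 2. Model and Main Results

### 2.1. Model and estimators

Fix a degree $p\ge1$, a number $b>0$ and an exponent $\gamma\in(0,1)$. Put $w=n^{-\gamma}$ and $a=1/(2p+1)$. A *fit with $K$ knots* is a function

$$f(\mathbf x,\mathbf z)=\eta(\alpha^{\mathsf T}\mathbf x)+\beta^{\mathsf T}\mathbf z,\qquad \eta(u)=P(u)+\sum_{j=1}^K\delta_j(u-t_j)_+^p, \tag{2}$$

with $|\alpha|=1$, $t_j\in[-b,b]$ and $t_{j+1}-t_j\ge w$. The polynomial $P$ has degree at most $p$. No bound is placed on $P$, $\delta$ or $\beta$.

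Let $\mathrm{RSS}(f)$ be the residual sum of squares. The first estimator minimizes $\mathrm{RSS}$ over all fits with a given $K$. The second minimizes

$$n\log \mathrm{RSS}(f)+\tau K\log n \tag{3}$$

over all fits with $K\le\bar K$, where $\bar K$ is fixed. Each knot carries two parameters, so BIC corresponds to $\tau=2$. Changing the sign of $\alpha$ and reflecting $\eta$ preserves $f$, so we take $\hat\alpha^{\mathsf T}\alpha_0\ge0$.

Write $u=\alpha_0^{\mathsf T}\mathbf x$. A subscript $\perp$ denotes the $d-1$ coordinates in an orthonormal basis of $\alpha_0^\perp$. The quantity of interest is

$$\hat\theta=(\hat h,\hat v)=\sqrt n\,(\hat\alpha_\perp,\ \hat\beta-\beta_0).$$

### 2.2. Main results

**Assumption 1.** *The support of $\mathbf x$ is a convex body containing a ball about the origin of radius greater than $b$. On this body the density of $\mathbf x$ is Lipschitz and bounded away from zero. The vector $\mathbf z$, if present, is bounded, and $E\,\mathrm{Var}(\mathbf z\mid\mathbf x)$ is positive definite.*

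**Assumption 2.** *$E e^{c|\epsilon|}<\infty$ for some $c>0$.*

**Assumption 3.** *$\eta_0(u)=P_0(u)+\sum_{k=1}^{K_0}\delta_{0k}(u-\kappa_k)_+^p$, where $\deg P_0\le p$, $K_0\ge1$, all $\delta_{0k}\ne0$, and the $\kappa_k$ are distinct points of $(-b,b)$.*

Let $\mathcal T_0$ be the span of the polynomials in $u$ of degree at most $p$ and all the functions $(u-\kappa_j)_+^p$ and $(u-\kappa_j)_+^{p-1}$. Here $(u-\kappa)_+^0=1\{u>\kappa\}$. This is the nuisance tangent space when $K_0$ is known. For $1\le k\le K_0$, let $\mathcal T_k$ be spanned by $\mathcal T_0$ and $(u-\kappa_k)_+^i$, $0\le i\le p$. It allows an arbitrary break at $\kappa_k$.

Put $S=(\eta_0'(u)\mathbf x_\perp,\mathbf z)$, and let $S_k$ be the residual of $S$ after $L^2$ projection on $\mathcal T_k$. Define

$$J_k=ES_kS_k^{\mathsf T},\qquad \Sigma_k=\sigma^2J_k^{-1},\qquad Z_{nk}=J_k^{-1}n^{-1/2}\sum_{i=1}^n\epsilon_iS_k(\mathbf x_i,\mathbf z_i).$$

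Each $J_k$ is invertible, since no nontrivial linear combination of the entries of $S$ is a function of $u$. Let $C_k$ consist of the first $d-1$ columns of $\Sigma_k$, and $V_k$ of the first $d-1$ rows of $C_k$. Thus $V_0$ is the classical covariance of the index estimator.

**Theorem 1.** *Let Assumptions 1–3 hold, let $1/2<\gamma<1$, and fix $K=K_0+p+1$. With probability tending to one, the least squares estimator exists, and $p+2$ of its knots lie within $2n^{-a}\log n$ of one true knot $\kappa_{\hat k}$. Moreover,*

$$\hat\theta=Z_{n\hat k}+C_{\hat k}V_{\hat k}^{-1/2}\xi_n+o_P(1), \tag{4}$$

*where $\xi_n\Rightarrow N(0,I_{d-1})$ and $\xi_n$ is asymptotically independent of $(\hat k,Z_{n1},\dots,Z_{nK_0})$. In particular, $\hat\alpha$ and $\hat\beta$ are root-n consistent.*

For the selected estimator, put

$$\nu=(\gamma-a)_++(d-1)(\gamma-\tfrac12)_+,\qquad \tau^*=\frac{2\nu}{p+1}.$$

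**Theorem 2.** *Let Assumptions 1–3 hold, with $0<\gamma<1$, $\tau\ge1$ and $\bar K\ge K_0+p+1$. A minimizer of (3) exists with probability tending to one.*

(a) *If $\tau>\tau^*$, then $P(\hat K=K_0)\to1$ and $\hat\theta=Z_{n0}+o_P(1)\Rightarrow N(0,\Sigma_0)$.*

(b) *If $\tau<\tau^*$, then $P(\hat K=K_0+p+1)\to1$ and the conclusions of Theorem 1 hold.*

**Corollary.** *In the setting of Theorem 1 or Theorem 2(b):*

(i) *if $E(\mathbf x\mid u)$ and $E(\mathbf z\mid u)$ are affine in $u$, then $\sqrt n\,\hat\alpha_\perp\Rightarrow N(0,2V_0)$;*

(ii) *if $K_0=1$, then $\sqrt n\,\hat\alpha_\perp\Rightarrow N(0,2V_1)$, and $V_1\ge V_0$.*

In case (i), $E(S\mid u)$ has its entries in $\mathcal T_0$, so all the $S_k$ coincide. In case (ii), $\hat k=1$ and $\mathcal T_1\supset\mathcal T_0$. The corollary therefore follows from (4).

The condition in (i) holds for elliptical designs. Under it, $V_0$ is also the semiparametric bound for normal errors (Carroll, Fan, Gijbels and Wand (1997)), so the efficiency is exactly one half. A nominal 95% interval for a coordinate of $\alpha_\perp$, based on a consistent estimate of $V_0$, then has limiting coverage 83.4%.

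As $\gamma\uparrow1$, $\tau^*$ increases to $(d+1-2a)/(p+1)$. Hence BIC is in case (a) for every $\gamma<1$ if $d\le2p+1$, and in case (b) for $\gamma$ near one if $d\ge2p+2$. The latter means four predictors for linear splines and eight for cubic splines. Within the range $\tau\ge1$, either $\gamma\le1/2$ or $\tau\ge(d+1)/(p+1)$ restores the classical limit.

We do not treat $\tau=\tau^*$, $\tau<1$, other fixed numbers of superfluous knots, or knots with no minimum spacing.

## 3. Proof of Theorems 1 and 2

Rescale $y$ so that $\sigma=1$. Put $L=\log n$, $m=d-1$ and $\rho=n^{-a}L$. In the setting of Theorem 1, put $\tau=0$.

We write $A\preceq B$ if $A\le L^CB$ for some $C$ and all large $n$. A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$. Such bounds are uniform in the parameters under discussion.

The norms $\|\cdot\|$ and $\|\cdot\|_n$ are the population and empirical $L^2$ norms. For univariate functions, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are Lebesgue norms on $[-R,R]$, where $R=1+\sup|\mathbf x|$. Finally,

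$$W_n(F)=n^{-1/2}\sum_{i=1}^n\epsilon_iF(\mathbf x_i,\mathbf z_i).$$

### (1) Preliminaries.

We use three facts about splines with boundedly many knots, each of multiplicity at most $p+1$.

**(S1)** Suitably normalized B-splines are stable bases in $L^2$ and $L^\infty$, with constants independent of the knots (DeVore and Lorentz (1993, Chapter 5)). An $L^2$-normalized B-spline with support length $\omega$ has supremum and total variation $O(\omega^{-1/2})$. If a spline $G$ has its knots in $[-b,b]$, then $\|G(\alpha^{\mathsf T}\mathbf x)\|\asymp\|G\|_2$ uniformly in $\alpha$. Indeed, the density of $\alpha^{\mathsf T}\mathbf x$ is bounded, it is bounded below on a neighborhood of $[-b,b]$, and $G$ is polynomial on either side of that interval.

**(S2)** Perturbing the argument of $G(\alpha^{\mathsf T}\mathbf x)$ by at most $\delta$ produces a change with squared norm $O(\delta\|G\|_\infty\mathrm{TV}(G))$. To see this, bound the change by the variation of $G$ on an interval of length $2\delta$ and integrate.

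Moving the knots of a normalized B-spline by at most $\delta\omega$ changes it by $O(\delta^{1/2})$ in $L^2$. To see this, scale to $\omega=1$. The B-spline is proportional to the density of $\sum t_iU_i$, with $U$ uniform on the simplex. The two distribution functions therefore differ by $O(\delta)$, and integration by parts bounds the squared $L^2$ distance of the densities by $O(\delta)$.

**(S3)** Take $p+1$ distinct knots in an interval $I$, and polynomials $P_\pm$ of degree at most $p$. Some spline with these knots equals $P_-$ to the left of $I$, equals $P_+$ to its right, and is bounded on $I$ by $C\max_\pm\sup_I|P_\pm|$. Indeed, on the tripled interval there are $2p+2$ B-splines. Give the first $p+1$ their coefficients in the expansion of $P_-$, give the others their coefficients in the expansion of $P_+$, and use (S1).

All the function classes below lie in semialgebraic families of bounded complexity, so they are VC-subgraph classes. Suppose that $\|F\|\le r$ and $\sup|F|\le U$ on such a class, with $n^{-C}\le r\le U\le n^C$. The maximal inequality of Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) and Assumption 2 give

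$$\begin{aligned}\sup_F|W_n(F)|&=O_P\big(r\sqrt L+UL^2/\sqrt n\big),\\ \sup_F\big|\|F\|_n^2-\|F\|^2\big|&=O_P\big(Ur\sqrt{L/n}+U^2L/n\big).\end{aligned} \tag{5}$$

In particular, $W_n$ is uniformly $o_P(1)$ on remainders that have negligible norm and supremum $\preceq w^{-1/2}$. Every remainder discarded below is of this kind.

### (2) Proof of existence and a preliminary rate.

**Lemma 1.** *Every fit with $\alpha^{\mathsf T}\alpha_0\ge0$ satisfies*

$$|\alpha-\alpha_0|+|\beta-\beta_0|+\|\eta-\eta_0\|_2+w^{1/2}\sup|f-f_0|\le C\|f-f_0\|,$$

*where $f_0$ is the true regression function.*

**Proof.** Conditioning on $\mathbf x$ bounds $|\beta-\beta_0|$. Hence $\|\eta(\alpha^{\mathsf T}\mathbf x)-\eta_0(u)\|\le C\|f-f_0\|$.

Let $\vartheta\in[0,\pi/2]$ be the angle between $\alpha$ and $\alpha_0$. Under the uniform law on the ball of Assumption 1, consider the distance from $\eta_0(x_1\cos\vartheta+x_2\sin\vartheta)$ to the functions of $x_1$. It is continuous in $\vartheta$ and positive for $\vartheta>0$. As $\vartheta\to0$ it is asymptotic to a positive multiple of $\vartheta$, because $\eta_0'(x_1)x_2$ is nonzero and orthogonal to the functions of $x_1$. This bounds $|\alpha-\alpha_0|$, and (S1) then bounds $\|\eta-\eta_0\|_2$.

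Any $p+2\ge3$ knots of $\eta-\eta_0$ include two fitted knots or two true ones. All its B-splines thus have support length at least $w$, and (S1) bounds the supremum. ∎

The same argument gives $\sup|f|\le Cw^{-1/2}\|f\|$. By (5), with probability tending to one, the empirical Gram matrix of the linear parameters is nonsingular for all $\alpha$ and all admissible knots. For each $n$ and $K$, the profiled RSS is then continuous on a compact set. This proves existence.

For $F=\sqrt n(f-f_0)$ we have $\mathrm{RSS}(f_0)-\mathrm{RSS}(f)=2W_n(F)-\|F\|_n^2$. Apply (5) to $F/\|F\|$. It gives $|W_n(F)|\le O_P(\sqrt L)\|F\|$ and $\|F\|_n^2=\|F\|^2\{1+O_P(n^{-c})\}$. Comparison with $f_0$ shows that either estimator has $\mathrm{RSS}(\hat f)\le \mathrm{RSS}(f_0)+O_P(L)$. Therefore $\|\hat F\|=O_P(\sqrt L)$.

Put $G=\sqrt n(\eta-\eta_0)$ and $\theta=(h,v)=\sqrt n(\alpha_\perp,\beta-\beta_0)$. Call a fit *local* if $|\theta|+\|G\|_2\le L$. By Lemma 1, the estimator is local with probability tending to one, and $\hat h=O_P(\sqrt L)$.

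Whenever $|\theta|+\|G\|_2\preceq1$, Taylor expansion gives

$$F=G(\alpha^{\mathsf T}\mathbf x)+\theta^{\mathsf T}S+\text{a remainder of norm}\preceq n^{-1/4}. \tag{6}$$

Also $\mathrm{RSS}(f_0)=n+O_P(\sqrt n)$, so the logarithm in (3) can be linearized. Over any such set of fits, the estimator therefore maximizes, to within $o_P(1)$,

$$\Lambda_n(f)-\tau KL,\qquad\text{where }\Lambda_n(f)=2W_n(F)-\|F\|^2. \tag{7}$$

### (3) Location of the knots.

A local fit has a knot within $\rho$ of each $\kappa_k$. Otherwise $\eta$ would be polynomial on $[\kappa_k-\rho,\kappa_k+\rho]$, and scaling would give $\|G\|_2\ge c\sqrt n\rho^{p+1/2}=cL^{p+1/2}$. Choose one such knot for each $k$, and call it a *representative*. In particular $K\ge K_0$.

In Theorem 1 and Theorem 2(b) we have $\gamma>1/2$. In those cases fix $\zeta>0$ with $3\zeta<\gamma-1/2$. Call a fit *clustered at $\kappa_k$* if $K=K_0+p+1$ and $p+2$ of its knots span an interval of length at most $wn^\zeta$ that comes within $\rho$ of $\kappa_k$.

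**Lemma 2.** (a) *In Theorem 2(a), $P(\hat K=K_0)\to1$.*

(b) *In Theorem 1 and Theorem 2(b), there is $c_0>0$ such that, with probability tending to one, every admissible local fit that is not clustered satisfies*

$$\Lambda_n(f)-\tau(K-K_0-p-1)L\le(2\nu-c_0)L.$$

**Proof.** We first cover the local fits. Put $\ell=n^{-2/5}$. If a true knot has at least $p+1$ fitted knots within distance $\ell$, use (S3) to replace its truncated power by a spline with fitted knots. This changes $G$ by $O(\sqrt n\ell^{p+1/2})$ in norm, which is negligible. Expand the result in the normalized B-splines of the fitted knots, the remaining true knots and the endpoints $\pm R$. The coefficients are $O(L)$. A B-spline that has a true knot or an endpoint among its knots has support length greater than $\ell$.

Go through the closed supports in order of increasing length, keeping each one that is disjoint from those already kept. Call a kept B-spline a *bump* if all its knots are fitted and at most one is a representative. A bump is *pinned* if it has a representative and *free* otherwise. If there are $r_1$ free and $r_2$ pinned bumps, then

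$$K-K_0\ge(p+2)r_1+(p+1)r_2. \tag{8}$$

The *type* of a fit consists of these combinatorial data and all the support lengths, each to within a factor of two. The number of types is $\preceq1$.

Within a type, count the ways to locate each support to within its length $\omega$.

- A free bump has $O(1/\omega)$ locations.
- A pinned bump has $O(1+\rho/\omega)$ locations.
- Any other kept support has $O(1)$ locations, since it contains a true knot, an endpoint or two representatives.
- Each discarded support then has $O(1)$ locations, since it meets a kept support that is no longer than itself.

Specifying the knots of every B-spline to relative precision $L^{-C}$, and the coefficients and $\theta$ to precision $L^{-C}$, costs a further factor $\preceq1$. By (S2), it remains to specify $\alpha$ to precision $L^{-C}\omega_{\min}$, where $\omega_{\min}$ is the shortest support length. This costs a factor $\preceq(1+n^{-1/2}/\omega_{\min})^m$. If $\omega_{\min}\le\ell$, the shortest B-spline is a bump.

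Write the bump lengths as $n^{-\gamma_j}$, so that $\gamma_j\le\gamma$. We have shown that, for every fixed $C$, the functions $F$ of a given type have an $L^{-C}$-net with at most $n^{e+o(1)}$ elements, where

$$e=\sum_{\rm free}\gamma_j+\sum_{\rm pinned}(\gamma_j-a)_++m\big(\max_j\gamma_j-\tfrac12\big)_+, \tag{9}$$

and $e=0$ if there is no bump.

Since $\sup|F|/\sqrt n$ is negligible, Assumption 2 gives $E\exp W_n(F)\le\exp\{\|F\|^2/2+o(1)\}$. Hence $P(\Lambda_n(f)>s)\le2\exp(-s/2)$. A union bound on the nets, with (5) off the nets, yields

$$\Lambda_n(f)\le\{2e+o_P(1)\}L$$

simultaneously for all types.

In Theorem 1, (8) allows at most one bump, which must be pinned. Unless its length is at most $wn^\zeta$, the exponent $e$ is bounded away from $\nu$. This proves (b) in that case.

In Theorem 2, consider $2e-\tau(K-K_0)$, and put $A=2(\gamma-a)_+-\tau(p+1)<0$. A pinned bump contributes at most $A$. A free bump contributes at most $A+2a-\tau\le A-1/3$. Each knot in excess of (8) contributes $-\tau$. The last term of (9) contributes at most $m(2\gamma-1)_+$, and only when a bump is present.

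With a bump, the total is therefore at most $2\nu-\tau(p+1)$. It is smaller than this by a fixed amount unless the fit is clustered. Without a bump, it equals $-\tau(K-K_0)$.

If $\tau>\tau^*$, the total is thus negative whenever $K>K_0$, and such fits lose to $f_0$. If $\tau<\tau^*$, then $2\nu-\tau(p+1)>0$, and (b) follows. ∎

### (4) Linearization and proof of Theorem 2(a).

Take a local fit that has $K=K_0$ or is clustered. Away from the true knots, the polynomial pieces of $\eta-\eta_0$ occupy intervals of length bounded below. Their coefficients are therefore $O(L/\sqrt n)$.

Suppose that $t_j$ is the only fitted knot near $\kappa_j$. Subtracting adjacent pieces shows that $\delta_j-\delta_{0j}$ and $t_j-\kappa_j$ are $O(L/\sqrt n)$. Up to a negligible remainder,

$$\sqrt n\{\delta_j(u-t_j)_+^p-\delta_{0j}(u-\kappa_j)_+^p\}$$

then equals

$$\sqrt n(\delta_j-\delta_{0j})(u-\kappa_j)_+^p-p\delta_{0j}\sqrt n(t_j-\kappa_j)(u-\kappa_j)_+^{p-1}.$$

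If $K=K_0$, then (6) and (S2) give $F=T(u)+\theta^{\mathsf T}S$ up to a negligible remainder, with $T\in\mathcal T_0$. Every pair $(T,\theta)$ of size $\preceq1$ arises in this way. So (7) is, to within $o_P(1)$, a strictly concave quadratic whose maximizer has $\theta=Z_{n0}$. Together with Lemma 2(a), this proves Theorem 2(a).

From now on we are in the setting of Theorem 1 or Theorem 2(b). Let the fit be clustered at $\kappa_k$. Let $B$ be the B-spline on the $p+2$ clustered knots, and $t$ the leftmost of them. Write $q(u,\mathbf x_\perp)$ for the density of $\mathbf x$, and put

$$d\mu_k=q(\kappa_k,\mathbf x_\perp)\,du\,d\mathbf x_\perp,\qquad B^h=B(u+h^{\mathsf T}\mathbf x_\perp/\sqrt n).$$

Normalize $B$ in $L^2(\mu_k)$. Also define

$$D_t(u)=\sqrt n\,\delta_{0k}(u-\kappa_k)^p\big(1\{u>t\}-1\{u>\kappa_k\}\big).$$

Since $|t-\kappa_k|\le2\rho$,

$$\|D_t\|_\infty+\mathrm{TV}(D_t)\preceq n^{a/2},\qquad\|D_t\|_1\preceq n^{-a/2},\qquad\|B\|_1\le C(wn^\zeta)^{1/2}. \tag{10}$$

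The terms of (2) that belong to the cluster sum to zero on its left and to a polynomial $Q$ on its right. The coefficients of $Q-\delta_{0k}(u-\kappa_k)^p$ are $O(L/\sqrt n)$. By (S3), the sum equals $Q\,1\{u>t\}$, plus a multiple of $B$, plus a function supported on the cluster with supremum $\preceq n^{(a-1)/2}$.

The last function contributes to $G$ a term of squared norm $\preceq wn^{a+\zeta}$, which is negligible. Replacing $t$ by $\kappa_k$ in $\sqrt n\{Q-\delta_{0k}(u-\kappa_k)^p\}1\{u>t\}$ also has a negligible effect. Using (6) and (S2), we obtain, up to a negligible remainder,

$$F=cB^h+D_t(u)+\{T(u)+\theta^{\mathsf T}S\},\qquad T\in\mathcal T_k. \tag{11}$$

By (10), the three terms have negligible inner products with each other. It follows that $c=O(L)$. Conversely, reversing the construction realizes (11) by an admissible fit for every such $B$ and every $(c,T,\theta)$ of size $\preceq1$.

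Let $Y_n$ be the vector obtained by applying $W_n$ to a basis of the span of $S$ and all the $\mathcal T_k$. The third term of (11) contributes a strictly concave quadratic to $\Lambda_n$. For given $h$, its maximum over $(T,v)$ is attained at $\theta=Z_{nk}+C_kV_k^{-1/2}\xi_k(h,Y_n)$, where

$$\xi_k(h,Y_n)=V_k^{-1/2}(h-Z_{nk}^{(1)})$$

and $Z_{nk}^{(1)}$ consists of the first $m$ entries of $Z_{nk}$. The maximum has the form

$$\Gamma_k(h,Y_n)=\chi_k(Y_n)-|\xi_k(h,Y_n)|^2$$

for a fixed quadratic form $\chi_k$.

If the estimator is clustered, it therefore satisfies (4) with $\xi_n=\xi_{\hat k}(\hat h,Y_n)$. It also maximizes, to within $o_P(1)$,

$$R_n(k,B,c,h)=2W_n(cB^h+D_t)-c^2-\|D_t\|^2+\Gamma_k(h,Y_n) \tag{12}$$

over $k$, $B$, $|c|\le L^2$ and $h\in[-L,L]^m$. It remains to show that the estimator is clustered and to find the law of $\xi_n$.

### (5) Reduction to independent Gaussian maxima.

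By (S2) and (5), at a cost of $o_P(1)$ we may restrict $h$ to a lattice of mesh $1/n$, and $(B,c)$ to a finite set $\mathcal A_k$ with $n^{O(1)}$ elements. We include in $\mathcal A_k$ all integers $|c|\le L^2$, paired with all the B-splines near $\kappa_k$ whose knots are consecutive multiples of $w$.

Next restrict $h$ to a periodic array of cubes in $[-L,L]^m$. The cubes have side asymptotic to $n^{-\zeta}$ and are separated by corridors of width asymptotic to $n^{-2\zeta}$. They are lattice translates $h_j+\mathcal C$ of one cube $\mathcal C$ containing the origin. Averaging over translations of the array shows that, for some deterministic choice, the rounded $\hat h$ lies in a cube with probability tending to one. We fix that choice.

Let $W^0$ be an isonormal Gaussian process on $L^2(P)$. For each $k$ and $j$, let $W^{kj}$ be isonormal on $L^2(\mu_k)$, with all these processes independent. For $h=h_j+r$, $r\in\mathcal C$, replace $W_n(cB^h+D_t)$ by

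$$X=cW^{kj}(B^r)+W^0(D_t),$$

and replace $Y_n$ by the corresponding vector $Y$ formed from $W^0$.

All covariances change negligibly under this replacement. By (10), $B^h$ has negligible inner products with the $D_t$ and with bounded functions. B-splines at different true knots have disjoint supports. For B-splines at the same true knot, note that

$$\int\sup_{|u-\kappa_k|\le3\rho}|q(u,\mathbf x_\perp)-q(\kappa_k,\mathbf x_\perp)|\,d\mathbf x_\perp=O(\rho).$$

This holds because $q$ is Lipschitz on the support and, by convexity, the sections concerned lie between $(1\pm C\rho)$-dilates of the section at $\kappa_k$. We may therefore compute inner products under $\mu_k$. That measure is invariant under shears of $u$ by linear functions of $\mathbf x_\perp$, which settles pairs in the same cube. For pairs in different cubes, integration along $h-\tilde h$ gives

$$\int B^h\tilde B^{\tilde h}\,d\mu_k\le\frac{C\sqrt n\,\|B\|_1\|\tilde B\|_1}{|h-\tilde h|}. \tag{13}$$

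This is $O(wn^{1/2+3\zeta})$, which is negligible by the choice of $\zeta$.

The next lemma uses the smoothed Lindeberg method of Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2013).

**Lemma 3.** *Take $n^{O(1)}$ functions $F_i$ with $\|F_i\|\preceq1$ and $\sup|F_i|\preceq w^{-1/2}$. Let $((X_i),Y)$ be centered Gaussian, with covariances that differ negligibly from those of $((W_n(F_i)),Y_n)$. Suppose that the derivatives of orders one to three of the functions $b_i$ are $\preceq1$, and that those of $g=g_n$ are uniformly bounded. Then*

$$Eg\big(\max_i\{2W_n(F_i)+b_i(Y_n)\}\big)-Eg\big(\max_i\{2X_i+b_i(Y)\}\big)\to0.$$

**Proof.** Replace $\max_is_i$ by $L^{-2}\log\sum_i\exp(L^2s_i)$, at a cost of $O(1/L)$. Let $\pi_i$ be the probability weights proportional to $\exp(L^2s_i)$. The third derivative of the resulting function of $((X_i),Y)$, in a direction $((x_i),y)$, is $\preceq\sum_i\pi_i(|x_i|+|y|)^3$. Along that step, each weight changes by a factor of at most $\exp\{L^C(\max_i|x_i|+|y|)\}$.

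Replace the $n$ summands one at a time by Gaussian vectors with the same covariance. The Taylor terms of orders one and two cancel. The weights computed without the current summand are independent of it. By Assumption 2, each remainder thus has expectation $\preceq n^{-3/2}w^{-1/2}$. The sum of the remainders is $\preceq(nw)^{-1/2}$.

Finally, the absolute second partial derivatives have sum $\preceq1$. Gaussian interpolation between the two covariance matrices therefore has a negligible effect. ∎

To apply the lemma to $\Gamma_k$, cut off its argument $Y$ smoothly outside $|Y|\le L$. With probability tending to one this changes nothing.

### (6) The law of the maxima.

Let $M_{kj}$ be the maximum of $2X-c^2-\|D_t\|^2$ over $\mathcal A_k$ and the $j$th cube. Given $W^0$, these variables are independent, and

$$H_k(s)=P(M_{kj}>s\mid W^0)$$

does not depend on $j$. Put $y_0=2(\nu-m\zeta)>0$.

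**Lemma 4.** *For every $y>y_0$, $L^{-1}\log H_k(yL)\to-(y-y_0)/2$ in probability. Moreover, the hazard rate $-H_k'/H_k$ tends to $1/2$ in probability, uniformly on $[y_1L,y_2L]$, whenever $y_0<y_1<y_2$. Derivatives may be taken from either side.*

**Proof.** For the upper bound, count as in (9), with one pinned bump and with $h$ confined to $\mathcal C$. The variables $X$ have an $L^{-C}$-net in $L^2$ of size

$$\preceq(\rho/w)\,(n^{-1/2-\zeta}/w)^m=n^{y_0/2+o(1)}.$$

Since $\mathrm{Var}\,X=c^2+\|D_t\|^2$, each net point has probability at most $\exp(-s/2)$ of giving a value above $s$. For large $C$, the error of passing to the net exceeds one with probability at most $\exp(-L^2)$. Hence $EH_k(yL)\le n^{-(y-y_0)/2+o(1)}$, and Markov's inequality applies.

For the lower bound, take B-splines with knot spacing $w$ and disjoint supports, all within $n^{-a}L^{-2}$ of $\kappa_k$. Let $r$ range over a grid in $\mathcal C$ with spacing of order $\sqrt n\,wL^6$. This gives $N=n^{y_0/2+o(1)}$ standard normal variables $W^{kj}(B^r)$. By (13), their correlations are $O(L^{-6})$.

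For these B-splines $\|D_t\|=O(L^{-3})$. With probability tending to one, $2W^0(D_t)-\|D_t\|^2>-1$ for all of them. Put $c=\lceil(yL+1)^{1/2}\rceil$. Then $M_{kj}>yL$ as soon as one of the $N$ variables exceeds $c$.

Each does so with probability $\varpi=n^{-y/2+o(1)}$. By comparison of bivariate normal densities, each pair does so with probability $O(\varpi^2)$. Since $N\varpi\to0$, Bonferroni's inequality gives $H_k(yL)\ge N\varpi/2$. This proves the first assertion.

Given $W^0$, the variable $M_{kj}$ is a convex function of a Gaussian vector. Ehrhard's (1983) inequality implies that the distribution function of such a variable becomes concave when composed with $\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. So $\psi(s)=\Phi^{-1}(1-H_k(s))$ is concave.

The first assertion gives $L^{-1/2}\psi(yL)\to(y-y_0)^{1/2}$. When concave functions converge to a differentiable limit, their one-sided derivatives converge locally uniformly. Hence $L^{1/2}\psi'(yL)\to\frac12(y-y_0)^{-1/2}$. The hazard rate equals

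$$\frac{\psi'\,\Phi'(\psi)}{1-\Phi(\psi)}=\{1+o_P(1)\}\,\psi\psi',$$

which tends to $1/2$. ∎

Let $v_n\sim n^{-m\zeta}$ be the volume of one period of the array. Define $s_n$ by $\sum_kH_k(s_n)=v_n$, and put $\pi_k=H_k(s_n)/v_n$. These are functions of $W^0$. By Lemma 4, $s_n$ is well defined with probability tending to one, and $s_n/L\to2\nu$.

Let $\phi(k,h,Y)$ be bounded, with bounded derivatives of orders one to three. Write $U_n(\phi)$ for the maximum of $R_n+\phi$ over our finite index set, and $U(\phi)$ for its Gaussian counterpart. Both $\Gamma_k$ and $\phi$ vary negligibly within a cube, so

$$U(\phi)=\max_{k,j}\{M_{kj}+\Gamma_k(h_j,Y)+\phi(k,h_j,Y)\}+o_P(1).$$

Abbreviate $\Gamma_k+\phi$ at $h_j$ by $b_{kj}$. These numbers are bounded above by $O_P(1)$. Fix $x\in\mathbf R$. When $b_{kj}\ge-L$, Lemma 4 gives, uniformly,

$$H_k(s_n+x-b_{kj})=v_n\pi_k\exp\big[-\{\tfrac12+o_P(1)\}(x-b_{kj})\big].$$

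By monotonicity, the remaining terms have sum $\preceq n^{-1/3}$. Conditional independence and convergence of Riemann sums now give

$$P\{U(\phi)\le s_n+x\mid W^0\}=\exp\{-e^{-x/2}I(\phi)\}+o_P(1), \tag{14}$$

where

$$I(\phi)=\sum_k\pi_k\int_{\mathbf R^m}\exp\big[\{\Gamma_k(h,Y)+\phi(k,h,Y)\}/2\big]\,dh.$$

Note that $\log I(\phi)=O_P(1)$.

### (7) Proof of the limit law.

By (14), $U(0)=\{2\nu+o_P(1)\}L$. Apply Lemma 3 with $g$ a smooth step function. It shows that $U_n(0)\ge(2\nu-c_0/2)L$ with probability tending to one. By (11), clustered fits attain $\Lambda_n\ge U_n(0)-o_P(1)$. Lemma 2(b) then shows that the estimator is clustered with probability tending to one. This proves the assertions about $\hat K$ and the knots, and it proves (4).

Let $g_1(k,Y)$ and $g_2(\xi)$ be smooth and bounded, with bounded derivatives, and suppose that $g_2$ has mean zero under $N(0,I_m)$. For $\lambda\in\mathbf R$, put

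$$\phi=\lambda\,g_1(k,Y)\,g_2(\xi_k(h,Y)).$$

The estimator maximizes (12) to within $o_P(1)$, so

$$\lambda g_1(\hat k,Y_n)g_2(\xi_n)\le U_n(\phi)-U_n(0)+o_P(1).$$

Apart from the $o_P(1)$ term, both sides are bounded. Taking expectations and using Lemma 3 with $g$ the identity gives

$$\lambda E\{g_1(\hat k,Y_n)g_2(\xi_n)\}\le E\{U(\phi)-U(0)\}+o(1). \tag{15}$$

The conditional mean of $U(\phi)-U(0)$ is the integral of the difference between the two conditional distribution functions. Since $|U(\phi)-U(0)|\le\sup|\phi|$ and $U(0)-s_n$ is tight, the tails of this integral are uniformly small. The two Gumbel laws in (14) are translates of each other. Therefore

$$E\{U(\phi)-U(0)\mid W^0\}=2\log\{I(\phi)/I(0)\}+o_P(1).$$

Under the density in $h$ proportional to $\exp(\Gamma_k/2)$, the vector $\xi_k$ is exactly $N(0,I_m)$. So $I(\phi)/I(0)$ is a weighted average over $k$ of the quantities

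$$\int\exp\{\lambda g_1(k,Y)g_2(\xi)/2\}\,dN(0,I_m)(\xi).$$

Each of these is at most $\exp(C\lambda^2)$, because $g_2$ is bounded and centered. The right side of (15) is thus at most $C\lambda^2+o(1)$.

Let $n\to\infty$, and then let $\lambda\to0$ from each side. We obtain

$$E\{g_1(\hat k,Y_n)g_2(\xi_n)\}\to0.$$

Taking $g_1=1$ gives $\xi_n\Rightarrow N(0,I_m)$. General $g_1$ gives asymptotic independence from $(\hat k,Y_n)$, and every $Z_{nk}$ is a linear function of $Y_n$. This completes the proof of Theorem 1 and Theorem 2(b). ∎
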